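\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Hil}{\mathbb{H}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfs}{\boldsymbol{s}}
\newcommand{\xivec}{\boldsymbol{\xi}}

\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Learning from few examples\\ without quasi-orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tyukin, Sutton and Gorban on few-shot learning with nonlinear feature maps. Existing arguments control the inner products of all pairs of training examples. We ask only that each point, whether used for training or for testing, avoids a single half-space determined by the points before it. One elementary estimate then yields all the bounds in the theorem, and for $k$ examples the factor $k(k-1)$ in the probability of failure drops to $k-1$. When the new class has unit radius in the feature space, our statement contains the original one. For every other radius we show that the original formula needs a correction of scale, and we prove the corrected formula.
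\end{abstract}

\section*{Notation}

\begin{itemize}
\item $\Hil$ is a real Hilbert space, of finite or infinite dimension, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$;
\item $\hat{\bfv}=\bfv/\|\bfv\|$ is the direction of a vector $\bfv\neq0$, and $\hat{\bfv}=0$ if $\bfv=0$;
\item $\phi:\Real^n\to\Hil$ is a (strongly) measurable feature map, and $\kappa(\bfx,\bfy)=(\phi(\bfx),\phi(\bfy))$ is its kernel;
\item $V(\bfc,r)$ is the Lebesgue measure of the set
\[
\{\bfx\in\Real^n \ | \ \|\phi(\bfx)-\bfc\|\leq r\};
\]
\item dependence on $n$ is not displayed, and $0^0=1$.
\end{itemize}

\section{Introduction}

A trained classifier can often be taught a new class from a handful of examples. It is frequently enough to average their feature vectors and compare later inputs with the average, as prototypical networks do \cite{snell}. A geometric explanation of this success was given in \cite{demyst} for Euclidean features. Tyukin, Sutton and Gorban extended it to nonlinear maps into Hilbert spaces. Their main result \cite[Theorem 2]{source} bounds both the probability of recognising the new class and the probability of keeping the old decisions.

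The proofs in \cite{demyst}, \cite{source} have three stages. A union bound first shows that the centred examples are pairwise quasi-orthogonal. Summing their Gram matrix then gives a ``law of high dimension'', which places the empirical mean near the centre of the class. Finally, the errors of the classifier are bounded by volumes of spherical caps. The most economical form of the first two stages known to us is due to Sutton, Gorban and Tyukin \cite[Theorem 2]{towards}. It covers more general distributions, and it too rests on a union bound over all pairs of examples. Related later work treats a classifier with a different threshold, through probabilities of pairwise separation \cite{relative}, and the separation of single points from large samples \cite{oneshot}.

In this work we show that the pairs need not be examined at all. When an example is added to a sum, the squared norm of the sum changes through just one cross term. Keeping this term small means keeping the example out of one half-space. The two kinds of classification error are half-space events as well, so the estimate needed for the last stage already does the work of the first two. The quasi-orthogonality lemma and all union bounds disappear, $k-1$ events take the place of $k(k-1)$, and the conclusion becomes stronger.

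The ingredients are known. Enclosing a cap in a smaller ball, and passing from the position of the mean to the error of the classifier, are taken from \cite{demyst}, \cite{source}. Following the squared norm of a running sum is the device behind Blackwell's approachability theorem \cite{blackwell} and Novikoff's perceptron bound \cite{novikoff}. Projections on the direction of a running sum have also been used to prove concentration inequalities for vectors \cite{cutkosky}. Our contribution is to put this device in the place of quasi-orthogonality. No result from these papers is used below.

Section \ref{sec:prelim} recalls the learning problem. Section \ref{sec:main} contains the assumptions, the proof, and a comparison with the formulae printed in \cite{source}. Section \ref{sec:concl} gives a summary.

\section{Preliminaries and problem formulation}\label{sec:prelim}

An existing classifier $F:\Real^n\to\mathcal{L}$ operates on data with distribution $P_X$. New data have distribution $P_Y$ and carry labels from a set $\mathcal{L}_{new}$ disjoint from $\mathcal{L}$. The learner receives an i.i.d. sample $\mathcal{Z}=\{\bfx_1,\dots,\bfx_k\}$ from $P_Y$. The case of interest is $k\ll n$, but any $k\geq1$ is allowed.

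\begin{problem}[Few-shot learning, after \cite{source}]\label{prob}
Using $F$ and $\mathcal{Z}$, build a map $F_{new}:\Real^n\to\mathcal{L}\cup\mathcal{L}_{new}$ such that, for a test point $\bfx$ independent of $\mathcal{Z}$,
\[
\begin{array}{ll}
P(F_{new}(\bfx)\in\mathcal{L}_{new})\geq p_n & \mbox{if } \bfx\sim P_Y,\\[2pt]
P(F_{new}(\bfx)=F(\bfx))\geq p_e & \mbox{if } \bfx\sim P_X.
\end{array}
\]
\end{problem}

\begin{rem}\label{rem:reading}
Both the sample and the test point are random. We write $P_X(\cdot)$ and $P_Y(\cdot)$ for probabilities over $\bfx$ with $\mathcal{Z}$ held fixed. As in the proof in \cite{source}, the bound $p_n$ is a product $p\gamma$: with probability at least $\gamma$, the sample is such that $P_Y(F_{new}(\bfx)\in\mathcal{L}_{new})\geq p$. If $p$ does not depend on $\mathcal{Z}$, it follows that the joint probability of success is at least $p\gamma$.
\end{rem}

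\section{Main results}\label{sec:main}

We work under the hypotheses of \cite{source}. The first concerns the feature map. (An additional upper bound on $V$ is listed there, which we do not need.)

\begin{assume}\label{as:rates}
There are functions $C>0$ and $\alpha\geq0$ on $\Hil\times\Hil$ such that
\begin{equation}\label{eq:rates}
\frac{V(\bfc_1,r_1)}{V(\bfc_2,r_2)}\leq C(\bfc_1,\bfc_2)\left(\frac{r_1}{r_2}\right)^{\alpha(\bfc_1,\bfc_2)}
\end{equation}
whenever $0<r_1\leq r_2$ and $V(\bfc_2,r_2)\neq0$.
\end{assume}

Since $V$ is monotone in the radius, (\ref{eq:rates}) extends to $r_1=0$ when $C$ is finite. The second hypothesis concerns the data.

\begin{assume}\label{as:data}
For each $W\in\{X,Y\}$ there are $\bfc_W\in\Hil$ and $r_W,A_W>0$, with $V(\bfc_W,r_W)>0$, such that $P_W$ has a density which is at most $A_W/V(\bfc_W,r_W)$ and vanishes unless $\|\phi(\bfx)-\bfc_W\|\leq r_W$.
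\end{assume}

The least favourable constants near a point $\bfc$ are\footnote{In \cite{source} the definition of $\beta$ is printed with $\alpha(\bfc,\bfv)$. We use the order $\alpha(\bfv,\bfc)$, which matches the definition of $C^\ast$ and is the order used in the last step of the proof there. The two agree for symmetric $\alpha$.}
\[
C^\ast(\bfc,t)=\sup_{\|\bfv-\bfc\|\leq t}C(\bfv,\bfc),\quad
\beta(\bfc,t)=\inf_{\|\bfv-\bfc\|\leq t}\alpha(\bfv,\bfc).
\]
For $0\leq t\leq r_W$, let $q_W(t)$ be the smaller of $1$ and
\begin{equation}\label{eq:q}
C^\ast(\bfc_W,t)\,A_W\left(1-\frac{t^2}{r_W^2}\right)^{\beta(\bfc_W,t)/2},
\end{equation}
with $q_W(t)=1$ if $C^\ast(\bfc_W,t)=\infty$. For $t>r_W$ put $q_W(t)=0$.

Section \ref{sec:half} shows that $q_W$ bounds the probability of a half-space, and Section \ref{sec:few} deduces the theorem. Section \ref{sec:compare} compares it with the original statement and is not part of the proof.

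\subsection{Half-spaces in the feature space}\label{sec:half}

\begin{lem}[Half-space bound]\label{lem}
Let Assumptions \ref{as:rates} and \ref{as:data} hold. If $W\in\{X,Y\}$, $\|\bfu\|\leq1$ and $t\geq0$, then
\[
P_W\big((\bfu,\phi(\bfx)-\bfc_W)\geq t\big)\leq q_W(t).
\]
\end{lem}

{\it Proof of Lemma \ref{lem}}. Omit the index $W$. If $\|\phi(\bfx)-\bfc\|\leq r$ and $(\bfu,\phi(\bfx)-\bfc)\geq t$, then
\[
\|\phi(\bfx)-\bfc-t\bfu\|^2\leq r^2-2t^2+t^2=r^2-t^2.
\]
The probability is therefore zero for $t>r$. For $t\leq r$ it is at most $A\,V(\bfc+t\bfu,\sqrt{r^2-t^2})/V(\bfc,r)$, which by (\ref{eq:rates}) does not exceed (\ref{eq:q}). $\square$

\subsection{Few-shot learning, one example at a time}\label{sec:few}

\begin{thm}[Few-shot learning]\label{thm}
Let Assumptions \ref{as:rates} and \ref{as:data} hold with $\bfc_X=0$, and let $\mathcal{Z}=\{\bfx_1,\dots,\bfx_k\}$ be an i.i.d. sample from $P_Y$. Fix $\delta>0$ and put
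\[
D=\frac1k\Big(\sum_{i,j=1}^k\kappa(\bfx_i,\bfx_j)\Big)^{1/2},
\]
\[
U=\left(\frac{r_Y^2}{k}+\frac{k-1}{k}r_Y\delta\right)^{1/2},\qquad \Delta=D-U.
\]
For $\theta\in\Real$ and $\ell_{new}\in\mathcal{L}_{new}$ define
\begin{equation}\label{eq:rule}
F_{new}(\bfx)=\begin{cases}
\ell_{new}, & \frac1k\sum_{i=1}^k\kappa(\bfx_i,\bfx)\geq\theta D,\\
F(\bfx), & \mbox{otherwise}.
\end{cases}
\end{equation}

(i) With probability at least $(1-q_Y(\delta))^{k-1}$, the sample is such that for all $\theta\leq\Delta$
\[
P_Y(F_{new}(\bfx)=\ell_{new})\geq1-q_Y(\Delta-\theta).
\]

(ii) For every sample with $D>0$ and all $\theta\geq0$,
\[
P_X(F_{new}(\bfx)=F(\bfx))\geq1-q_X(\theta).
\]

In particular, for $\Delta>0$ and $\theta\in[\max\{\Delta-r_Y,0\},\Delta]$, the rule (\ref{eq:rule}) solves Problem \ref{prob}, in the sense of Remark \ref{rem:reading}, with
\begin{align}
p_n&=\big(1-q_Y(\Delta-\theta)\big)\big(1-q_Y(\delta)\big)^{k-1},\label{eq:pn}\\
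p_e&=1-q_X(\theta).\label{eq:pe}
\end{align}
\end{thm}

{\it Proof of Theorem \ref{thm}}. Let $\xivec_j=\phi(\bfx_j)-\bfc_Y$ and $\bfs_j=\xivec_1+\dots+\xivec_j$. Almost surely $\|\xivec_j\|\leq r_Y$, and hence $\|\bfs_j\|\leq jr_Y$. Consider the event
\[
E:\quad(\hat{\bfs}_j,\xivec_{j+1})<\delta\quad\mbox{for } j=1,\dots,k-1.
\]
The points $\bfx_1,\dots,\bfx_j$ determine $\hat{\bfs}_j$ and the first $j-1$ inequalities. Given these points, the $j$th inequality holds with probability at least $1-q_Y(\delta)$, by independence and Lemma \ref{lem}. Thus $P(E)\geq(1-q_Y(\delta))^{k-1}$. On $E$,
\begin{equation}\label{eq:step}
\|\bfs_{j+1}\|^2-\|\bfs_j\|^2\leq r_Y^2+2\delta\|\bfs_j\|\leq r_Y^2+2jr_Y\delta,
\end{equation}
and summing gives $\|\bfs_k\|^2\leq kr_Y^2+k(k-1)r_Y\delta=k^2U^2$. So on $E$ the mean $\bar\phi=\frac1k\sum_i\phi(\bfx_i)$ satisfies
\begin{equation}\label{eq:mean}
\|\bar\phi-\bfc_Y\|\leq U.
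\end{equation}

Note that $D=\|\bar\phi\|$. If $D=0$, then (\ref{eq:rule}) always returns $\ell_{new}$ and there is nothing to prove. Otherwise put $\bfu=\bar\phi/D$. The rule returns $\ell_{new}$ exactly when $(\bfu,\phi(\bfx))\geq\theta$, so (ii) is Lemma \ref{lem} with $W=X$ and $t=\theta$. Finally, (\ref{eq:mean}) gives
\[
(\bfu,\bfc_Y)=D-(\bfu,\bar\phi-\bfc_Y)\geq\Delta.
\]
A point which does not receive the label $\ell_{new}$ then satisfies $(-\bfu,\phi(\bfx)-\bfc_Y)>\Delta-\theta$, so (i) is Lemma \ref{lem} with $W=Y$ and $t=\Delta-\theta$. $\square$

\begin{rem}
The threshold $\theta$ may depend on the sample, since (i) and (ii) hold for all thresholds at once. At a prescribed confidence $\gamma$, so may $\delta$. Indeed, the events (\ref{eq:mean}) increase with $\delta$, so their intersection over all $\delta$ with $(1-q_Y(\delta))^{k-1}\geq\gamma$ still has probability at least $\gamma$.
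\end{rem}

\begin{rem}
The event $E$ yields information which quasi-orthogonality does not. The first inequality in (\ref{eq:step}) implies $\|\bfs_{j+1}\|^2\leq(\|\bfs_j\|+\delta)^2+r_Y^2$, and by induction $\|\bfs_j\|\leq r_Y\sqrt{j}+(j-1)\delta$. Hence Theorem \ref{thm} remains true with $U$ replaced by
\[
\min\{U,\ r_Y/\sqrt{k}+\delta\}.
\]
For $\delta<r_Y$ this tends to $\delta$ as $k$ grows, whereas $U$ tends to $\sqrt{r_Y\delta}$. In contrast, $k$ vectors of length $r_Y$ whose pairwise inner products all equal $r_Y\delta$ have a mean of length exactly $U$.
\end{rem}

\subsection{Relation to the original bounds}\label{sec:compare}

The rule (\ref{eq:rule}), the number $\Delta$, the interval for $\theta$ and the bound (\ref{eq:pe}) are those of \cite[Theorem 2]{source}, where $\delta\in(0,1)$. With $m=\Delta-\theta$, the value of $p_n$ printed there is
\begin{equation}\label{eq:printed}
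(1-a)\,\big(1-k(k-1)\,b\big),
\end{equation}
where
\[
\begin{split}
a&=C^\ast(\bfc_Y,m)\,A_Y\,(r_Y^2-m^2)^{\beta(\bfc_Y,m)/2},\\
b&=C^\ast(\bfc_Y,r_Y\delta)\,A_Y\,\big(r_Y^2(1-\delta^2)\big)^{\beta(\bfc_Y,r_Y\delta)/2}.
\end{split}
\]
Negative lower bounds on probabilities are read as zero.

If $r_Y=1$, then $q_Y(m)\leq a$ and $q_Y(\delta)\leq b$, and Bernoulli's inequality gives
\[
(1-q_Y(\delta))^{k-1}\geq1-(k-1)b\geq1-k(k-1)b.
\]
Thus Theorem \ref{thm} implies the original theorem, with $k-1$ in place of $k(k-1)$.

Dividing $\phi$, $\theta$ and $\delta$ by $r_Y$ makes the radius equal to $1$ without altering the classifier. Formula (\ref{eq:pn}) is invariant under this change of units, but (\ref{eq:printed}) is not. The next statement shows that the printed formula has to be corrected.

\begin{prop}\label{prop}
For every $r_Y\neq1$ there is an instance of the hypotheses, with $\delta\in(0,1)$, $\Delta>0$ and $\theta\in[\max\{\Delta-r_Y,0\},\Delta]$ almost surely, in which both factors of (\ref{eq:printed}) are positive constants and their product exceeds the joint probability that $F_{new}(\bfx)=\ell_{new}$ for $\bfx\sim P_Y$.
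\end{prop}

{\it Proof of Proposition \ref{prop}}. Write $r=r_Y$. Take $\phi(\bfx)=\bfx$, $C=1$, $\alpha=n$, and let $P_X$ be uniform on the unit ball. Let $P_Y$ be uniform on the ball of radius $r$ about a point $\bfc$ with $\|\bfc\|=4r$, so that $A_Y=1$. In both cases below $U<r$. Hence $\Delta>2r$, and $\theta=\Delta-m$ is admissible for every $m\in[0,r]$. With $\bar\phi$ and $\bfu$ as above, a test point is misclassified exactly when
\[
(\bfu,\bar\phi-\bfx)>U+m.
\]

Let $r>1$. Fix $n$, and take $k=2$ and $m=r$. Then $a=0$, and (\ref{eq:printed}) tends to $1$ as $\delta\to1$. However, $U\leq U_1=((r^2+r)/2)^{1/2}<r$, so an error occurs whenever $(\bfu,\bar\phi-\bfx)>U_1+r$. This event does not depend on $\delta$. It has positive probability, because the left-hand side is continuous and equals $2r$ at $\bfx_1=\bfx_2=5\bfc/4$, $\bfx=3\bfc/4$.

Let $r<1$. Take $m=0$, and fix $k$ so large and $\delta$ so small that $\varepsilon=U/r$ satisfies $1-\varepsilon^2>r^2$. Then $a,b\leq r^n$, and (\ref{eq:printed}) is at least $1-k^2r^n$. By symmetry, $(\bfc,\bar\phi-\bfc)\geq0$ with probability at least $1/2$. In that case
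\[
D\,(\bfu,\bar\phi-\bfc)=\|\bar\phi-\bfc\|^2+(\bfc,\bar\phi-\bfc)\geq0,
\]
so the whole cap $(\bfu,\bfc-\bfx)>\varepsilon r$ is misclassified. This cap contains an open cone of height $(1-\varepsilon)r$ and base radius $r\sqrt{1-\varepsilon^2}$, while the ball lies in a cylinder of height $2r$ and radius $r$. The probability of error is therefore at least
\[
\frac{1-\varepsilon}{4n}\,(1-\varepsilon^2)^{(n-1)/2},
\]
which exceeds $k^2r^n$ for all large $n$. $\square$

\section{Conclusion}\label{sec:concl}

The few-shot learning theorem of \cite{source} follows from one bound on the probability of a half-space. Applied along the running sum of the examples, the bound locates the centre of the new class. Applied in the two directions normal to the decision boundary, it controls the two kinds of error. The assumptions on volumes and densities enter only through Lemma \ref{lem}. Any sharper half-space estimate for a particular kernel can therefore be substituted for $q_X$ or $q_Y$ with no change to the proof of Theorem \ref{thm}.

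\end{document}
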